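# Which Regularizers Close the Generalization Gap Between Adam and SGD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Cao, Li and Gu showed that full-batch Adam can generalize worse than gradient descent on a two-layer network with weight decay. They concluded that the gap comes from nonconvexity and that regularization cannot remove it. We examine both conclusions for mini-batch Adam with fixed momentum parameters.

We give a linear regression problem with three Gaussian features that SGD learns from a constant number of examples. With probability close to 1/2, Adam learns essentially nothing until the sample size reaches the order of the condition number. This holds at every iteration and simultaneously for a broad class of shrinking regularizers, including weight decay, AdamW, the lasso and nonconvex penalties. We also show that for large samples, in Gaussian linear regression and locally in smooth identifiable networks, Adam's solution is SGD's solution plus independent Gaussian noise. Finally, we give a convex penalty outside the shrinking class that makes Adam follow gradient flow on every smooth network, at every batch size.

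## 1 Introduction

Adam (Kingma and Ba, 2015) often has a larger test error than stochastic gradient descent (SGD), even when its regularization is tuned. Wilson et al. (2017) traced this to the choice among interpolating solutions of a linear model. Zou et al. (2021) objected that weight decay makes the minimizer of a convex objective unique, so that full-batch Adam and gradient descent find the same point. They then constructed a nonconvex problem on which the gap survives weight decay.

Their theorems concern one regularizer, a restricted range of its strength, and full gradients. On the same data, Tang et al. (2025) showed that the gap disappears with small batches. This leaves the following question open for the algorithm used in practice.

> *Which regularizers make mini-batch Adam generalize as well as SGD?*

Our contributions are as follows.

- **No shrinking regularizer suffices, even in a convex problem.** In well-specified Gaussian linear regression, Adam can need a number of examples proportional to the condition number, while SGD needs a constant number. The regularizer and the stopping time may be chosen with full knowledge of the data and the target (Theorem 4.1).
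- **The gap is not confined to one example.** With Gaussian label noise, Adam has a strictly larger asymptotic test error than SGD near any teacher with nonsingular Fisher matrix, for every fixed $\beta_2$ close enough to 1. For standardized Gaussian features we compute the gap exactly, for all admissible $\beta_2$ (Theorem 4.2).
- **A different kind of regularizer suffices.** A penalty on one linear function of the weights and one extra scalar makes unmodified Adam follow gradient flow on any smooth loss (Theorem 4.3).

The first two results have a common cause. SGD sets the average gradient to zero. Adam in effect passes each coordinate of each example's gradient through a bounded nonlinear function before averaging. If the features nearly satisfy a linear relation, the sampling noise in the average gradient nearly cancels in that direction. The nonlinearity destroys this cancellation, and the remaining noise can outweigh a faint feature.

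**Notation.** We write $[u]_+=\max\{u,0\}$, $\mathbf 1$ for the all-ones vector, and $\Sigma^{\circ l}$ for an entrywise power. $W_p$ is the Wasserstein distance. Constants $C$ may change from line to line. So may $\Delta_n$, which denotes a nonnegative function of the training sample that tends to zero in probability.

## 2 Related Work

**Generalization of Adam.** The separations of Wilson et al. (2017), Zou et al. (2021) and Tang et al. (2025) use coordinates that are private to single examples. Vasudeva et al. (2025) study data on which Adam learns richer features than gradient descent. Our lower bound uses dense Gaussian data and covers a whole class of regularizers at all strengths.

**Bias of stochastic Adam.** Reddi et al. (2018) showed that Adam can miss the minimizer of a convex problem with skewed gradient noise. Dereich and Jentzen (2024) introduced the Adam vector field, and Dereich, Jentzen and Kassing (2025) proved that Adam follows it. Lemma 5.1 is a variant of their approximation. For a quadratic problem with two-point data, Dereich, Do, Jentzen and von Wurstemberger (2025) proved that Adam finds the minimizer exactly when the data are symmetric.

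These are the closest technical precedents. In our problems the population noise is symmetric, and the damage comes from reusing a finite sample. The central limit theorems of Dereich and Jentzen (2026) and An and Huo (2026) concern averaged iterates as the number of steps grows. Ours concerns the limit of training as the training set grows.

**Making Adam resemble SGD.** Adam becomes momentum SGD when $\epsilon$ is large (Choi et al., 2019), or when injected noise dominates its second moments (Tang, Shpilevskiy and Lécuyer, 2024). Theorem 4.3 produces the latter effect with a fixed convex penalty.

**Statistical background.** We treat Adam as an M-estimator in the sense of Huber (1964). Theorem 4.2 has the form of Hájek's convolution theorem, and Theorem 4.1 resembles the weak-instrument phenomenon (Staiger and Stock, 1997). We use standard facts on U-statistics and VC classes from van der Vaart (1998).

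## 3 Problem Setup and Preliminaries

**Data model.** We observe $n$ independent pairs with $y=f(\theta^*,x)+\zeta$, where $\theta^*\in\mathbb R^d$ and $\zeta\sim N(0,\sigma^2)$ is independent of $x$. The losses and the excess test error are

$$\ell_i(\theta)=\tfrac12\big(f(\theta,x_i)-y_i\big)^2,\qquad \mathcal E(\theta)=\mathbb E_x\big(f(\theta,x)-f(\theta^*,x)\big)^2 .$$

Put $J=\nabla_\theta f(\theta^*,x)$. The model is *regular* if $\Sigma=\mathbb EJJ^\top\succ0$ and $f$ is $C^3$ near $\theta^*$, with derivatives bounded there by a function of $x$ that has all moments. It is *Gaussian linear* if $f(\theta,x)=\langle\theta,x\rangle$ and $x\sim N(0,\Sigma)$, where $\Sigma\succ0$ has unit diagonal.

**Definition 3.1 (A faint feature on a strong background).** Let $z_1,z_2,z_3$ be jointly Gaussian standard variables with $z_1+z_2+z_3=0$. Let $s\sim N(0,1)$ be independent of them. For $0<\tau<1/6$, set

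$$x_j=\sqrt{1-\tau^2}\,z_j+\tau s\quad(j=1,2,3),\qquad y=s+\zeta .$$

This is a Gaussian linear model with $\theta^*=\mathbf 1/(3\tau)$ and condition number $(1-\tau^2)/(2\tau^2)$. The zero predictor has $\mathcal E(0)=1$.

**Regularizers.** A regularizer enters through its gradient, or a chosen subgradient, which we denote by $r(\theta)$.

**Definition 3.2.** A regularizer is *shrinking* if $r$ grows at most polynomially and each $r_j$ is nonnegative and Lipschitz on every slab $\{\theta:u\le\theta_j\le u'\}$ with $0<u<u'$.

Examples are weight decay, $\sum_j|\theta_j|^p$ for $p\ge1$, the group lasso, SCAD, logarithmic penalties, and nonnegative combinations of these.

**Training algorithms.** At step $t\ge0$ we draw a batch $I_t$ of $B$ indices uniformly with replacement and form

$$g_t=B^{-1}\textstyle\sum_{i\in I_t}\nabla\ell_i(\theta_t)+r(\theta_t).$$

The step sizes are $\eta_t=\eta(t+1)^{-\alpha}$, with $\eta\le1$ and $\alpha\in(1/2,1]$. SGD takes $\theta_{t+1}=\theta_t-\eta_tg_t$. Adam starts from $m_{-1}=v_{-1}=0$ and updates entrywise:

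$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$U_t=\frac{m_t/(1-\beta_1^{t+1})}{\sqrt{v_t/(1-\beta_2^{t+1})}+\epsilon},\qquad \theta_{t+1}=(1-\eta_t\lambda')\theta_t-\eta_tU_t .$$

Here $\lambda'$ is the decoupled weight decay of AdamW (Loshchilov and Hutter, 2019). It is zero except in Theorem 4.1. The hyperparameters $B\ge1$, $\epsilon>0$, $\alpha$ and $0\le\beta_1<\sqrt{\beta_2}<1$ are arbitrary but fixed. The default values are allowed.

## 4 Main Results

**Theorem 4.1 (No shrinking regularizer closes the gap).** Fix $\sigma\ge0$ and $\delta\in(0,1/2)$. There are $n_0$ and $c_1>0$ such that the following holds for the data of Definition 3.1 whenever $n_0\le n\le c_1^2/\tau^2$.

1. With probability at least $1/2-\delta$, the training set has this property. For every shrinking regularizer, every $\lambda'\ge0$, every $\|\theta_0\|_\infty\le1/2$, and all sufficiently small $\eta$, **Adam** satisfies
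$$\mathcal E(\theta_t)\ge(1-6\tau)^2\quad\text{for all }t\ge0$$
with probability at least $1-\delta$ over the batches. The bound also holds for every weighted average of the iterates.
2. Unregularized **SGD** converges almost surely to a point with expected excess error $3\sigma^2/(n-4)$.

The threshold on $\eta$ may depend on the training set and the regularization. Since $\tau$ is arbitrary, the ratio of the two sample complexities is unbounded in dimension three, even with noiseless labels. Thus the convex equivalence of Zou et al. (2021) does not extend to mini-batches.

The next theorem treats large samples. We say that an algorithm *settles at* $\hat\theta$ if $\limsup_t\|\theta_t-\hat\theta\|=o_P(n^{-1/2})$. Its *asymptotic error* is the mean of the limit law of $n\mathcal E(\hat\theta)$.

**Theorem 4.2 (Adam adds independent noise).** Let $\sigma>0$ and $r(\theta)=\lambda_n\theta$, where $\sqrt n\lambda_n\to\lambda\in[0,\infty)$. Suppose that either

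- (a) the model is regular, $\beta_2$ exceeds a threshold $\beta^*<1$ that does not depend on $n$, and $\theta_0$ lies in a small fixed neighborhood of $\theta^*$; or
- (b) the model is Gaussian linear, and $\beta_2$ and $\theta_0$ are arbitrary.

There is $\eta_0(n)>0$ such that for $\eta\le\eta_0(n)$ both algorithms settle, and

$$\sqrt n\,\big(\hat\theta_{\rm SGD}-\theta^*,\ \hat\theta_{\rm Adam}-\theta^*\big)\ \Rightarrow\ \big(Z-\lambda\Sigma^{-1}\theta^*,\ Z+W-\lambda v\big).$$

Here $Z\sim N(0,\sigma^2\Sigma^{-1})$, the vector $v$ is deterministic, and $W$ is an independent centered Gaussian vector with nonsingular covariance.

In case (b) with $\lambda=0$, Adam's asymptotic error is

$$\sum_{l\ \rm odd}\gamma_l\operatorname{tr}\big(\Sigma^{-1}\Sigma^{\circ l}\big).\tag{1}$$

The coefficients are nonnegative, summable, and independent of $d$, $\Sigma$ and $\theta^*$. They satisfy $\gamma_1\ge\sigma^2$ and $\gamma_3>0$.

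SGD attains asymptotic error $\sigma^2d$ at $\lambda=0$, and Adam exceeds this at every $\lambda$. For Definition 3.1, the vector $\mathbf 1$ has eigenvalue $3\tau^2$ under $\Sigma$ and at least $3/4$ under $\Sigma^{\circ3}$. So (1) lies between $\gamma_3/(4\tau^2)$ and $\tau^{-2}\sum_l\gamma_l$. Adam therefore does learn this distribution from enough data, with error of order $1/(n\tau^2)$. This matches the scale in Theorem 4.1.

The last theorem allows arbitrary losses, which may include weight decay.

**Theorem 4.3 (A convex penalty that closes the gap).** Let $\ell_1,\dots,\ell_n\ge0$ have locally Lipschitz gradients. Let $\theta(\cdot)$ be the gradient flow of their mean $L$, started at $\theta_0$. Add one scalar parameter $w$, unused by the model and initialized uniformly on $[-\eta,\eta]$. Run Adam with the regularizer

$$R(\theta,w)=\Lambda\,\big|\langle\mathbf 1,\theta\rangle+Nw\big| .$$

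Fix $T,\delta>0$. Choose $\Lambda$ large, then $\eta$ small, then $N$ large. With probability at least $1-\delta$, there are times $0=s_0\le s_1\le\cdots\to\infty$, with increments at most $\delta$, such that

$$\|\theta_t-\theta(s_t)\|\le\delta\quad\text{whenever }s_t\le T .$$

Gradient flow is also the small-step limit of SGD, so the two algorithms then find the same predictors. The theorem applies to Definition 3.1. Taking $n=1$ and $\ell_1=L$, it also applies to the full-batch network of Zou et al. (2021).

## 5 Proof Outline of the Main Results

### 5.1 The equation that Adam solves

Let $a_k=(1-\beta_1)\beta_1^k$, $b_k=(1-\beta_2)\beta_2^k$ and $K=\sum_{k\ge0}a_k/\sqrt{b_k}<\infty$. For a real sequence $g$, put

$$\|g\|_b^2=\sum_kb_kg_k^2,\qquad \mathcal U(g)=\frac{\sum_ka_kg_k}{\|g\|_b+\epsilon}.$$

For a law $P$ with finite second moment, let $\Psi(P)=\mathbb E\,\mathcal U(g)$, where the $g_k$ are independent with law $P$. This is the mean Adam direction in one coordinate.

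**Lemma 5.1 (Averaging).** Fix the training set, and let $h(\theta,I)$ be real-valued and Lipschitz in $\theta$. Let $\theta_t$ be any function of $I_0,\dots,I_{t-1}$ with $\|\theta_{t+1}-\theta_t\|\le C\eta_t$. Let $U_t$ be the Adam direction computed from the values $h(\theta_l,I_l)$, $l\le t$. Then $F(\theta)=\Psi(\text{law of }h(\theta,I))$ is bounded and Lipschitz, and

$$\mathbb E\sup_t\Big|\sum_{l\le t}\eta_l\big(U_l-F(\theta_l)\big)\Big|\le C\eta .$$

Although $\Psi$ depends on the whole gradient history, it is the mean of a monotone function of a single gradient.

**Lemma 5.2 (Score function).** We have $\Psi(P)=\int\varphi_P\,dP$ for an odd function $\varphi_P$ with these properties.

1. $|\varphi_P|\le K$, $0<\varphi_P'\le1/\epsilon$, and $\varphi_P'(u)$ is nonincreasing in $|u|$.
2. $|\varphi_P'(u)-\varphi_Q'(u')|\le C\big(|u-u'|+W_2(P,Q)\big)$.
3. For $u\ge0$, $\varphi_P(u)\ge u\big/\big(\sqrt{u^2+\int g^2dP}+\epsilon\big)$.

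Near a symmetric law, the dependence of $\varphi_P$ on $P$ has no first-order effect.

**Lemma 5.3 (Local expansion).** Let $\xi$ denote one example. Let $G(\omega,\xi)$ be real-valued and $C^2$ for $\omega$ in a ball around $0$. Assume that $G$ and its first two derivatives are bounded by some $D(\xi)\in L^4$, and that $G(0,\xi)$ is symmetric. Let $P$ be the law of the mean of independent copies $G_1,\dots,G_B$ of $G(0,\xi)$. Put

$$\psi(u)=B\,\mathbb E\,\varphi_P\Big(\frac{u+G_2+\dots+G_B}{B}\Big),\qquad A=\mathbb E\big[\psi'(G(0,\xi))\nabla G(0,\xi)\big].$$

Let $\hat P_\omega$ be the law of the batch mean of $G(\omega,\cdot)$, given the training set. Then, simultaneously for all $\omega$ in the ball,

$$\Big|\Psi(\hat P_\omega)-\frac1n\sum_i\psi(G(0,\xi_i))-\langle A,\omega\rangle\Big|\le C\|\omega\|^2+\Delta_n\big(\|\omega\|+n^{-1/2}\big).$$

The function $\psi$ is odd, bounded and strictly increasing. In particular it is not linear.

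For Gaussian data we can also control the sign of $\Psi$ globally. Let $e=\langle\theta,x\rangle-y$, $\varsigma^2=\mathbb Ee^2$ and $\rho_j=\mathbb E[ex_j]$. Let $\hat P_j(\theta,c)$ be the law of the batch mean of $ex_j+c$, given the training set. The shift $c$ represents the regularizer.

**Lemma 5.4 (Global sign).** In a Gaussian linear model, simultaneously for all $\theta$, $j$ and $c\ge-1$,

$$\Psi\big(\hat P_j(\theta,c)\big)\ge\chi\Big(\frac{[\rho_j]_++[c]_+}{1+\varsigma}\Big)-\frac{[-\rho_j]_++[-c]_+}{\epsilon}-\Delta_n .$$

Here $\chi$ is nondecreasing, $\chi(0)=0$, and $\chi>0$ on $(0,\infty)$. Neither $\chi$ nor the law of $\Delta_n$ depends on $\Sigma$, $\theta^*$ or $\sigma$.

### 5.2 Proof sketch for the theorems

In Definition 3.1, learning requires all three weights to grow to about $1/(3\tau)$. The true gradient pushes their sum upward with a force of order $\tau$. By Lemma 5.3, Adam also feels the force

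$$\frac1n\sum_i\big[\psi(y_iz_{i1})+\psi(y_iz_{i2})+\psi(y_iz_{i3})\big].$$

This would vanish for linear $\psi$. For Adam it has order $n^{-1/2}$ and a random sign. When it points downward, we show that the largest weight, up to a small offset, is always pushed down at level 1. A shrinking regularizer only adds to that push. This gives Theorem 4.1.

Theorem 4.2 follows from Lemma 5.3 and a Lyapunov argument. In Theorem 4.3, Adam oscillates across the kink of $R$. All second moments of the model's weights are then close to $\Lambda^2$, and the update becomes linear in the data gradient.

## 6 Conclusion and Future Work

For mini-batch Adam, a gap with SGD does not require nonconvexity, and it can survive every shrinking regularizer. A convex penalty that equalizes Adam's second moments does remove it.

The results have several limits.

- They use small decaying steps and sampling with replacement.
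- We do not estimate $c_1$ or $\gamma_3$. We expect both to be small when $B$ is large or $\beta_2$ is near 1, so we do not claim that this effect accounts for the gaps seen on image benchmarks.
- In Theorem 4.1 Adam also fails to minimize the training loss, whereas in Zou et al. (2021) it fits the training labels.
- The penalty of Theorem 4.3 gives up Adam's adaptivity, and we give no bound on $N$.

It remains open whether a regularizer can close the gap while preserving Adam's speed.

## Appendix A Proofs of the Lemmas

Put $\beta=\max\{\beta_1,\beta_2\}$. Since $|g_k|\le\|g\|_b/\sqrt{b_k}$, we have $|\sum_ka_kg_k|\le K\|g\|_b$. As in Dereich and Jentzen (2024), this gives

$$|\mathcal U(g)|\le K,\qquad|\mathcal U(g)-\mathcal U(g')|\le(2K/\epsilon)\|g-g'\|_b.\tag{2}$$

Bias correction multiplies $\mathcal U(g_t,\dots,g_0,0,\dots)$ by a factor between $(1-\beta_2^{t+1})^{1/2}$ and $(1-\beta_1^{t+1})^{-1}$. It therefore changes this value by at most $C\beta^t$, and $U_t$ is bounded.

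**Proof of Lemma 5.1.** The claims about $F$ follow from (2). Let $\mathcal F_t$ be generated by $I_0,\dots,I_t$. Put $k=k_t=\min\{t,\lceil6\log(t+2)/\log(1/\beta_2)\rceil\}$ and

$$Y_t=\mathcal U\big(h(\theta_{t-k},I_t),\dots,h(\theta_{t-k},I_{t-k}),0,\dots\big).$$

All values of $h$ at the iterates up to time $t$ are $O(t+1)$. For large $t$, truncating a history after lag $k$ thus costs $O((t+1)\beta_2^{k/2})=O(t^{-2})$ in (2). Freezing the parameter at $\theta_{t-k}$ costs $O(kt^{-\alpha})$. Hence

$$|U_t-Y_t|+\big|\mathbb E[Y_t\mid\mathcal F_{t-k-1}]-F(\theta_t)\big|\le C(t+1)^{-\alpha}\log(t+2).$$

For small $t$ this holds by boundedness. Multiplied by $\eta_t$, these errors sum to $O(\eta)$.

Next write $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-k-1}]=\sum_{l\ge0}D_{t,l}$, where

$$D_{t,l}=\big(\mathbb E[Y_t\mid\mathcal F_{t-l}]-\mathbb E[Y_t\mid\mathcal F_{t-l-1}]\big)1_{\{l\le k_t\}}.$$

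For fixed $l$ these are bounded martingale differences in $t$. They vanish unless $t+2\ge\beta_2^{-(l-1)/6}$. Doob's inequality gives

$$\mathbb E\sup_T\Big|\sum_{t\le T}\eta_tD_{t,l}\Big|\le C\eta\,\beta_2^{\,l(2\alpha-1)/12}.$$

Summing over $l$ completes the proof. ∎

**Proof of Lemma 5.2.** The variable $w_k=(\sum_{l\ne k}b_lg_l^2)^{1/2}$ is independent of $g_k$. Hence $\Psi(P)=\int\varphi_PdP$ with

$$\varphi_P(u)=\sum_ka_k\,\mathbb E\frac{u}{N_k+\epsilon},\qquad N_k=\sqrt{b_ku^2+w_k^2}.$$

This function is odd and bounded by $K$. Differentiation gives

$$\varphi_P'(u)=\sum_ka_k\,\mathbb E\frac{w_k^2/N_k+\epsilon}{(N_k+\epsilon)^2},$$

with $0/0=0$. This proves property 1.

The map $(p,w)\mapsto w^2/\sqrt{p^2+w^2}$ is Lipschitz. So the last fraction is $C/\epsilon^2$-Lipschitz in $(\sqrt{b_k}u,w_k)$. Coupling the histories optimally, entry by entry, gives $\mathbb E|w_k-w_k'|\le W_2(P,Q)$. This proves property 2.

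Property 3 is Jensen's inequality for the convex decreasing function $v\mapsto1/(\sqrt v+\epsilon)$. ∎

**Proof of Lemma 5.3.** Let $g_\omega$ be the batch mean, and let $\hat{\mathbb E}$ average over the batch. Write $\varphi=\varphi_P$ and $\hat\varphi=\varphi_{\hat P_\omega}$.

Averaging $B$ independent copies does not increase Wasserstein distances. If $H$ is the distribution function of $G(0,\xi)$, it follows that

$$W_2(\hat P_0,P)\le\Delta_n,\qquad\mathbb EW_1(\hat P_0,P)\le n^{-1/2}\int\sqrt{H(1-H)}=O(n^{-1/2}).$$

Also $W_2(\hat P_\omega,\hat P_0)\le(C+\Delta_n)\|\omega\|$. Lemma 5.2 then gives $\|\hat\varphi'-\varphi'\|_\infty\le C\|\omega\|+\Delta_n$. Decompose

$$\Psi(\hat P_\omega)=\hat{\mathbb E}\varphi(g_0)+\hat{\mathbb E}(\hat\varphi-\varphi)(g_0)+\hat{\mathbb E}\big[\hat\varphi(g_\omega)-\hat\varphi(g_0)\big].$$

The first term is a V-statistic with a bounded kernel of mean zero. By the Hoeffding decomposition it equals $n^{-1}\sum_i\psi(G(0,\xi_i))+O_P(1/n)$.

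The function $\hat\varphi-\varphi$ is odd and $P$ is symmetric. So the second term equals $\int(\hat\varphi-\varphi)\,d(\hat P_0-P)$. Its size is at most $(C\|\omega\|+\Delta_n)W_1(\hat P_0,P)$.

In the third term, replace $\hat\varphi$ by $\varphi$ and apply Taylor's formula. The result is $\langle\hat{\mathbb E}[\varphi'(g_0)\nabla g_0],\omega\rangle$, with error at most $C\|\omega\|^2+\Delta_n\|\omega\|$. The coefficient converges to $A$ by the law of large numbers for V-statistics. ∎

**Proof of Lemma 5.4.** Write $(x,y)$ as a linear image of a standard Gaussian vector $\xi\in\mathbb R^{d+1}$. Sublevel sets of quadratic polynomials in $\xi$ form a VC class. So the empirical and population laws of $ex_j+c$ are within Kolmogorov distance $\Delta_n$, uniformly in all parameters. Taking batch means multiplies this distance by at most $B$.

The score $\hat\varphi$ of $\hat P_j(\theta,c)$ has total variation at most $2K$. Therefore $\Psi(\hat P_j(\theta,c))\ge\mathbb E\hat\varphi(g)-\Delta_n$, where $g$ is a batch mean of fresh examples.

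Regressing $e$ on $x_j$ gives $g=\rho_jQ+c+S$. Here $Q$ is the batch mean of $x_j^2$. Given $Q$, the variable $S$ is centered Gaussian with variance at most $\varsigma^2Q$. Replacing $\rho_j$ and $c$ by their positive parts costs at most $([-\rho_j]_++[-c]_+)/\epsilon$.

Put $H=[\rho_j]_+Q+[c]_+$ and $\nu=[\rho_j]_++[c]_+$. By symmetry,

$$\mathbb E\hat\varphi(H+S)=\tfrac12\mathbb E\big[\hat\varphi(H+S)+\hat\varphi(H-S)\big].$$

The bracket is nonnegative because $\hat\varphi$ is odd and increasing. It is at least $\hat\varphi(\nu)$ when $1\le Q\le2$ and $|S|\le\nu$. That event has probability at least

$$\mathbb P(1\le Q\le2)\cdot\mathbb P\big(|N(0,1)|\le\nu/(2+2\varsigma)\big).$$

Finally, $|ex_j|\le\varsigma\|\xi\|^2$. Outside an event of vanishing probability, which we absorb into $\Delta_n$, the second moment of $\hat P_j(\theta,c)$ is therefore at most $2\nu^2+2+C\varsigma^2$. Lemma 5.2 gives $\hat\varphi(\nu)\ge\nu/(2\nu+C(1+\varsigma))$. Half the product of these two lower bounds defines $\chi$. ∎

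## Appendix B Proof of Theorem 4.1

Part 2 is classical. SGD with these step sizes converges to the least squares solution, whose expected excess error under a Gaussian design is $\sigma^2d/(n-d-1)$. We prove part 1. Throughout, $\tau\le c_1n^{-1/2}$ and $c_1\le1$.

Let $p$ be the projection of $\theta$ onto $\mathbf 1^\perp$, and let $\mu=\tau\sum_k\theta_k$. Then

$$e=\sqrt{1-\tau^2}\,\langle p,z\rangle+\mu s-y,\qquad\rho_j=\tfrac32(1-\tau^2)p_j+\tau(\mu-1),\qquad\mathcal E(\theta)\ge(1-\mu)^2.\tag{3}$$

**Step 1: the bad training sets.** Apply Lemma 5.3 to $G=ex_j+c$, treating $\omega=(p,\mu,\tau,c)$ as a free parameter with $\|\omega\|\le1/2$. At $\omega=0$ we have $G=-yz_j$, which is symmetric and has the same law for each $j$. Put

$$\bar\psi_j=\frac1n\sum_i\psi(-y_iz_{ij}),\qquad\kappa=\mathbb E[\psi'(yz_1)z_1^2]>0,\qquad\kappa'=\mathbb E\psi'(yz_1)>0 .$$

Since $\mathbb E[\langle p,z\rangle\mid z_j,y]=\frac32p_jz_j$, the lemma gives

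$$\Psi\big(\hat P_j(\theta,c)\big)\ge\bar\psi_j+\tfrac32\kappa p_j+\kappa'c-C(|\mu|+\tau)-C\|\omega\|^2-\Delta_n\big(\|\omega\|+n^{-1/2}\big).\tag{4}$$

The centered variable $\sum_j\psi(yz_j)$ has positive variance. Otherwise continuity would give $\psi(u)+\psi(u')=\psi(u+u')$ for all $u,u'$, and a bounded additive function is zero.

Let $\bar m=\frac13\sum_j\bar\psi_j$. By the central limit theorem there are $c_0,C_0>0$ and a deterministic sequence $\delta_n\to0$ such that, for large $n$, the event

$$\bar m\ge c_0n^{-1/2},\qquad\|\bar\psi\|\le C_0n^{-1/2},\qquad\Delta_n\le\delta_n$$

has probability at least $1/2-\delta$. Here $\Delta_n$ covers both (4) and Lemma 5.4. The event does not depend on $\tau$ or on the regularizer. Fix a training set in it, and put

$$\bar p_j=-\frac{2(\bar\psi_j-\bar m)}{3\kappa},\qquad q=p-\bar p .$$

Then $\sum_jq_j=0$, $\|\bar p\|=O(n^{-1/2})$, and $\bar\psi_j+\frac32\kappa p_j=\bar m+\frac32\kappa q_j$.

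**Step 2: the leading coordinate is pushed down.** We claim that for $c_1$ small and $n$ large,

$$0\le\theta_j\le2,\quad q_j\ge\max_kq_k-\tau,\quad c\ge0\quad\Longrightarrow\quad\Psi\big(\hat P_j(\theta,c)\big)>0.\tag{5}$$

The entries of $q$ sum to zero, so $q_j\ge\|q\|/3-\tau$. Also $\mu=3\tau(\theta_j-p_j)$, so $|\mu|\le3\tau(2+\|p\|)$. Put $\iota=\|q\|+c$, and let $\iota_0\le1/4$ be a small constant.

If $\iota\le\iota_0$, then $\|\omega\|\le\iota+Cn^{-1/2}$, and (4) gives

$$\Psi\ge\big(c_0-Cc_1-o(1)\big)n^{-1/2}+\big(\min\{\kappa/2,\kappa'\}-C\iota_0-o(1)\big)\iota .$$

This is positive once $c_1$ and $\iota_0$ are small.

If $\iota>\iota_0$, then (3) gives $\rho_j\ge\|q\|/3-Cn^{-1/2}$ and $\varsigma\le C(1+\|q\|)$. The argument of $\chi$ in Lemma 5.4 is at least $(\iota/3-Cn^{-1/2})/(C(1+\iota))$. This is bounded below by a positive constant, while the subtracted terms in that lemma are $o(1)$. So (5) holds in both cases.

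**Step 3: averaging.** Fix the regularizer and $\lambda'$, and take $\eta\lambda'\le1$. Since $U_t$ is bounded, induction shows that $\lambda'\|\theta_t\|_\infty$ is bounded. Thus $\|\theta_{t+1}-\theta_t\|\le C\eta_t$.

Let $\tilde r_j$ be $r_j$ composed with the projection onto the slab $\{1/4\le\theta_j\le3\}$. It is nonnegative and globally Lipschitz. Let $\tilde U_{t,j}$ be the Adam direction computed along the actual iterates, with $\tilde r_j$ in place of $r_j$. Lemma 5.1 applies to it, with $F_j(\theta)=\Psi(\hat P_j(\theta,\tilde r_j(\theta)))$.

Suppose that $\theta_{t,j}\in[1/2,2]$ and that $\theta_l$ lies outside the slab for some $l<t$. Then

$$\tfrac14\le C\sum_{k=l}^{t-1}(k+1)^{-1/2}\le\frac{2C(t-l)}{\sqrt t}.$$

So the two gradient histories agree up to a lag of order $\sqrt t$. By (2) and polynomial growth, $|U_{t,j}-\tilde U_{t,j}|\le C(t+1)^C\beta^{\sqrt t/C}$ at such times. This bound is summable. Hence

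$$E_{t,j}=\sum_{l<t}\eta_l\Big[\tilde U_{l,j}-F_j(\theta_l)+(U_{l,j}-\tilde U_{l,j})1_{\{\theta_{l,j}\in[1/2,2]\}}\Big]$$

satisfies $\mathbb E\sup_t\|E_t\|_\infty\le C\eta$.

Put $\vartheta_t=\theta_t+E_t$. For small $\eta$, every increment of $\vartheta_{t,j}$ is at most $\tau/4$, and $\sup_t\|E_t\|_\infty\le\tau/4$ with probability at least $1-\delta$. We work on this event. Whenever $\theta_{t,j}\in[1/2,2]$,

$$\vartheta_{t+1,j}-\vartheta_{t,j}=-\eta_t\big(F_j(\theta_t)+\lambda'\theta_{t,j}\big).\tag{6}$$

**Step 4: the barrier.** We show by induction that $\vartheta_{t,j}-\bar p_j\le1$ for all $j$. Take $n$ large enough that $\|\bar p\|_\infty\le1/8$. The claim then holds at $t=0$.

If $\vartheta_{t,j}-\bar p_j\le1-\tau/4$, one step cannot violate it. Otherwise $\theta_{t,j}\in[1/2,2]$, and for every $k$,

$$q_j-q_k=(\theta_{t,j}-\bar p_j)-(\theta_{t,k}-\bar p_k)\ge(1-\tau/2)-(1+\tau/4)\ge-\tau .$$

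By (5) and (6), $\vartheta_{t,j}$ decreases. This completes the induction.

Thus every coordinate of every iterate is at most 2, and the same holds for averages of iterates. This gives $\mu\le6\tau$, and (3) finishes the proof. ∎

## Appendix C Proof of Theorem 4.2

**Step 1: linearization.** Apply Lemma 5.3 to $G_j=(f(\theta,x)-y)\partial_jf(\theta,x)+c$, with $\omega=(\theta-\theta^*,c)$. At $\omega=0$ this is the symmetric variable $-\zeta J_j$. Let $\psi_j$ be the resulting function, and define

$$X_j=\psi_j(\zeta J_j),\qquad A_{jk}=\mathbb E[\psi_j'(\zeta J_j)J_jJ_k],\qquad D=\operatorname{diag}\big(\mathbb E\psi_j'(\zeta J_j)\big).$$

The term $-\zeta\nabla\partial_jf$ in $\nabla G_j$ contributes nothing to $A$, because $\psi_j'$ is even and $\zeta$ is symmetric.

All eigenvalues of $A$ have positive real part. In case (b), all the $\psi_j$ equal one function $\psi$. Gaussian regression gives $A=\kappa\Sigma$ with $\kappa=\mathbb E[\psi'(\zeta x_1)x_1^2]>0$.

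In case (a), let $M_j=\sigma^2\Sigma_{jj}/B$. As $\beta_2\to1$, each $w_k^2$ in the proof of Lemma 5.2 tends to $M_j$ in $L^2$. Bounded convergence gives $A\to\operatorname{diag}((\sqrt{M_j}+\epsilon)^{-1})\Sigma$. This limit has positive eigenvalues, which defines $\beta^*$.

Let $\bar X$ be the sample mean of $X$, and put $\hat\theta=\theta^*+A^{-1}(\bar X-\lambda_nD\theta^*)$. Then $\hat\theta-\theta^*=O_P(n^{-1/2})$. With $c=\lambda_n\theta_j$, Lemma 5.3 shows that the mean Adam direction $F$ satisfies, near $\theta^*$,

$$\|F(\theta)-A(\theta-\hat\theta)\|\le C\|\theta-\hat\theta\|^2+\Delta_n\big(\|\theta-\hat\theta\|+n^{-1/2}\big).\tag{7}$$

**Step 2: Adam settles at $\hat\theta$.** Choose $H\succ0$ with $A^\top H+HA\succ0$, taking $H=\Sigma$ in case (b). Let $V(\theta)=(\theta-\hat\theta)^\top H(\theta-\hat\theta)$. By (7), with probability tending to one,

$$\langle\nabla V,F\rangle>0\quad\text{on the shell }\{V_0\le V\le V_1\},\tag{8}$$

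where $0<V_0=o_P(1/n)$ and $V_1$ is a small constant.

In case (b), $V_1$ can be any constant. Indeed, $\rho=\Sigma(\theta-\theta^*)$. Apply Lemma 5.4 to the coordinates with $\rho_j\ge0$, and to the others after reversing the signs of $\theta$, $y$ and $c$. On any bounded set this gives

$$\langle\rho,F(\theta)\rangle\ge\sum_j|\rho_j|\,\chi\big(|\rho_j|/(1+\varsigma)\big)-\Delta_n .$$

The sum is bounded below away from $\theta^*$. Replacing $\theta^*$ by $\hat\theta$ on the left costs only $\Delta_n$. So in both cases we may assume (8) and $V(\theta_0)\le V_1$.

To apply Lemma 5.1, evaluate gradients at the projection of $\theta$ onto a ball containing $\{V\le2V_1\}$. The iterates will stay in this set, so the modification has no effect. The lemma gives points $\vartheta_t$ with

$$\vartheta_{t+1}=\vartheta_t-\eta_tF(\theta_t),\qquad\vartheta_0=\theta_0,\qquad\mathbb E\sup_t\|\vartheta_t-\theta_t\|\le C\eta ,$$

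where the expectation is over batches and $C$ may depend on the training set.

Suppose that $\eta$ and this supremum are small. By (8) and uniform continuity, $V(\vartheta_t)$ drops by a fixed positive multiple of $\eta_t$ whenever $\vartheta_t$ lies in the shell. From $\{V<V_0\}$, one step reaches at most the level $2V_0$. Since $\sum_t\eta_t=\infty$, we obtain $V(\theta_t)\le2V_1$ for all $t$ and $\limsup_tV(\theta_t)\le3V_0$.

For each such training set, the probability of this outcome tends to one as $\eta\to0$. Dominated convergence supplies a deterministic $\eta_0(n)$.

The same argument applies to SGD. Taylor's formula replaces Lemma 5.3, and Doob's inequality replaces Lemma 5.1. In case (b), the gradient converges to $\Sigma(\theta-\theta^*)$ uniformly on bounded sets. Thus SGD settles at

$$\theta^*+\Sigma^{-1}\Big(\frac1n\sum_i\zeta_iJ(x_i)-\lambda_n\theta^*\Big).$$

**Step 3: the limit law.** Gaussian integration by parts in $\zeta$ gives $\mathbb E[X\zeta J^\top]=\sigma^2A$. So the centered vector $Y=A^{-1}X-\Sigma^{-1}\zeta J$ is uncorrelated with $\zeta J$. The central limit theorem gives the stated limit, with $\operatorname{Cov}W=\operatorname{Cov}Y$ and $v=A^{-1}D\theta^*$.

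If $\langle u,Y\rangle=0$ almost surely, then $\zeta\langle\Sigma^{-1}u,J\rangle$ is bounded, because $X$ is. This forces $u=0$. Hence $\operatorname{Cov}W$ is nonsingular.

**Step 4: formula (1).** Expand $\psi(\zeta u)=\sum_{l\ \rm odd}h_l(\zeta)\,\mathrm{He}_l(u)/\sqrt{l!}$ in Hermite polynomials, and put $\gamma_l=\mathbb Eh_l(\zeta)^2/\kappa^2$. These numbers are summable by Parseval's identity.

Since $\mathbb E[\mathrm{He}_l(x_j)\mathrm{He}_{l'}(x_k)]=1_{\{l=l'\}}\,l!\,\Sigma_{jk}^l$, we have $\operatorname{Cov}X=\kappa^2\sum_l\gamma_l\Sigma^{\circ l}$. The asymptotic error is $\operatorname{tr}(\Sigma A^{-1}\operatorname{Cov}(X)A^{-\top})$, which equals (1).

Integration by parts gives $\mathbb E[\zeta h_1(\zeta)]=\sigma^2\kappa$, so $\gamma_1\ge\sigma^2$ by Cauchy–Schwarz. It also gives

$$\sqrt6\,h_3(\zeta)=\zeta\,\mathbb E_{x_1}\big[\psi'(\zeta x_1)(x_1^2-1)\big].$$

Given the label noises, $G_2+\dots+G_B$ is centered Gaussian. Gaussian smoothing preserves the property of being even and nonincreasing in $|u|$, so $\psi'$ has this property by Lemma 5.2. It is not constant, since $\psi$ is bounded and strictly increasing. The last expectation is the covariance of $\psi'(\zeta x_1)$ with $x_1^2$, and is therefore negative for $\zeta\ne0$. Hence $\gamma_3>0$. ∎

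## Appendix D Proof of Theorem 4.3

Let $\hat a_{t,k}=a_k/(1-\beta_1^{t+1})$ and $\hat b_{t,k}=b_k/(1-\beta_2^{t+1})$ for $0\le k\le t$. Each family sums to one. Evaluate loss gradients at the projection onto a ball containing the $\delta$-neighborhood of $\theta([0,T])$. They are then bounded and Lipschitz, and the conclusion shows that this modification has no effect.

**Step 1: an oscillator.** Define $\bar w_0=w_0$ and

$$Z_t=\operatorname{sgn}\bar w_t,\qquad M_t=\sum_k\hat a_{t,k}Z_{t-k},\qquad\bar w_{t+1}=\bar w_t-\eta_tM_t .$$

Almost surely no $\bar w_t$ is zero, because $\bar w_t-w_0$ has finitely many possible values.

Suppose a run of positive signs starts at time $l$. Then $\bar w_l\le2\eta_l$. During the run, $M_{l+k}\ge1-2\beta_1^{k+1}$ and $\eta_l\ge\eta_{l+k}\ge\eta_l/(k+1)$. Therefore

$$\bar w_{l+k}\le\eta_l\Big(\frac2{1-\beta_1}-\sum_{i=1}^k\frac1i\Big).$$

Negative runs are symmetric. So $|\bar w_t|\le C\eta$, and all runs have length at most some $k_0=k_0(\beta_1)$. It follows that

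$$c_t:=1-M_t\sum_k\hat b_{t,k}Z_{t-k}\in[0,2],\qquad c_t\ge2b_{k_0}\quad\text{for }t\ge k_0 .$$

Put $s_t=\Lambda^{-1}\sum_{l<t}\eta_lc_l$. There is a deterministic time $t_{\max}$, independent of $N$, with $s_{t_{\max}}>T$.

**Step 2: Adam reproduces the oscillator.** Up to time $t_{\max}$, the iterates $\theta_t$ are bounded independently of $N$. As long as the sign of $\langle\mathbf 1,\theta_t\rangle+Nw_t$ has equalled $Z_t$, the Adam direction of $w$ is $M_t/(1+\epsilon/(N\Lambda))$. So $w_t-\bar w_t=O(1/N)$.

Since $\min_{t\le t_{\max}}|\bar w_t|>0$ almost surely, induction shows that for large $N$ the signs agree up to $t_{\max}$ with probability at least $1-\delta/2$. We may therefore study Adam on the gradients $g_t+\Lambda Z_t\mathbf 1$. Here $g_t$ is the batch gradient of the loss, and $Z$ is independent of the batches. We condition on $Z$.

**Step 3: the update is linear.** The corrected second moment of coordinate $j$ is $\Lambda^2+2\Lambda\sum_k\hat b_{t,k}Z_{t-k}g_{t-k,j}+O(1)$. Expanding its square root gives

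$$U_t=\Big(1-\frac\epsilon\Lambda\Big)M_t\mathbf 1+\frac1\Lambda\sum_kc_{t,k}\,g_{t-k}+O(\Lambda^{-2}),\qquad c_{t,k}=\hat a_{t,k}-M_t\hat b_{t,k}Z_{t-k}.$$

The weights $c_{t,k}$ are scalars, with $|c_{t,k}|\le C\beta^k$ and $\sum_kc_{t,k}=c_t$. Multiply by $\eta_t$ and sum over time, up to any $t$ with $s_t\le T$.

The first term telescopes to a bounded multiple of $\bar w_0-\bar w_t=O(\eta)$. The last term contributes $O(\eta+T/\Lambda)$, since $\sum_{l<t}\eta_l\le k_0\eta+\Lambda s_t/(2b_{k_0})$.

In the middle term, replace $g_{l-k}$ by $\nabla L(\theta_l)$. For each lag $k$, the error has two parts. One is a martingale, whose supremum has expectation at most $C\beta^k\eta$. The other comes from the motion of $\theta$ and is at most $Ck\beta^k\sum_l\eta_l^2$. Both bounds are summable in $k$. Thus

$$\theta_t=\theta_0-\sum_{l<t}(s_{l+1}-s_l)\nabla L(\theta_l)+E_t,\qquad\mathbb E\sup_{s_t\le T}\|E_t\|\le C(\eta+T/\Lambda),$$

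where $C$ does not depend on $\Lambda$, $\eta$ or $N$.

This is a perturbed Euler scheme for gradient flow, with steps at most $2\eta/\Lambda$. The discrete Gronwall inequality and Markov's inequality complete the proof. ∎
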